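# EXACT MAXIMUM LIKELIHOOD FOR QUATERNION-BASED ROTATION SYNCHRONIZATION UNDER GAUSSIAN NOISE OF ORDER $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Rotation synchronization asks for $n$ rotations given noisy measurements of their pairwise ratios. When rotations are encoded by unit quaternions and every pair is observed in additive Gaussian noise of level $\sigma$, maximum likelihood estimation is a non-convex quadratic program. A semidefinite relaxation is known to solve it for $\sigma=\mathcal O(n^{1/4})$. We solve it at $\sigma=\sqrt n/\lambda$ for every fixed $\lambda>\lambda_c\approx1.2157$. With high probability, the optimizer is unique up to a global rotation, and it is the only second-order critical point whose correlation with the truth exceeds an explicit level. For fixed $\lambda\ge11/2$, no correlation condition is needed. Given $\sigma$, a polynomial-time algorithm computes the optimizer to any precision. We determine the limiting error and optimal value, and show that the value formula fails for every $\lambda<\lambda_c$. For $\lambda>\lambda_c$ the semidefinite relaxation is not tight, and any tight polynomial-time relaxation would detect a planted sparse vector in a regime where this is conjectured to be hard.

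***Index Terms***— Quaternion-based rotation synchronization, Maximum likelihood, Non-convex landscape, Kac–Rice formula, Certification

## 1. INTRODUCTION

Estimating rotations from relative measurements is a basic task in computer vision and robotics. Its likelihood is non-convex, so a central question is how much noise can be tolerated before the global optimum is out of reach.

Chen, Zhao, Cui and So [1] studied this question for unit quaternions. They showed that a quaternion semidefinite relaxation (SDR) returns the maximum likelihood estimator (MLE) when $\sigma\le n^{1/4}/16$. In that range, every second-order critical point that is at least as good as the truth is optimal. They asked whether the order $n^{1/4}$ can be improved.

For planar rotations, the corresponding bound of Bandeira et al. [2] was raised to order $\sqrt{n/\log n}$ by Zhong and Boumal [3]. Ling [4] treated orthogonal groups, and landscapes of overparameterized formulations are analyzed in [5, 6]. To our knowledge, all published guarantees of exact optimality in these Gaussian models stop at order $\sqrt{n/\log n}$. Estimation remains meaningful up to order $\sqrt n$, and no further: an oracle given all the other rotations sees each unknown in noise of level $\sigma/\sqrt{n-1}$.

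The logarithm reflects a real obstacle. Each entry of the MLE is obtained by normalizing a noisy local field, and when $\sigma\asymp\sqrt n$ some of these fields nearly vanish. Quaternions have an advantage here. The derivative of $h\mapsto h/|h|$ is locally square integrable in $\mathbb R^4$, but not in $\mathbb R$ or $\mathbb R^2$. For real and complex synchronization, the simplest statistical physics prediction for the MLE is not expected to be exact [7]. For vector spin glasses with at least three components, non-rigorous calculations [8, 9, 10] predict a unique minimum above a de Almeida–Thouless threshold [11] in the external field. Our threshold is of this type.

**Our Contributions.** We work in the fully observed additive Gaussian model of [1], with $\sigma=\sqrt n/\lambda$ and $\lambda$ fixed.

- For $\lambda>\lambda_c$, that is, $\sigma/\sqrt n<0.8225\ldots$, the MLE is with high probability the only well-correlated second-order critical point. Given $\sigma$, it is computable in polynomial time.
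- We obtain its exact asymptotic error and objective value. The constant $\lambda_c$ is sharp for the value formula.
- For $\lambda>\lambda_c$ the SDR is not tight. Assuming the hardness of planted sparse vector detection, no polynomial-time relaxation is tight. Under that assumption, the MLE can be found but cannot be certified.

The combination of Kac–Rice and Sudakov–Fernique arguments follows [12, 13]. Comparison with a planted model through the Kac–Rice formula appears in [14], and the strategy for ruling out certificates comes from [15]. The main additional step here is a count of local maximizers up to a constant factor, in spite of the nearly vanishing fields.

## 2. PROBLEM FORMULATION

**Quaternion.** Let $\mathbb Q$, $\mathbb U$ and $\mathbb I$ be the quaternions, the unit quaternions and the imaginary quaternions. Write $\operatorname{sgn}h=h/|h|$, with $\operatorname{sgn}0=1$, and $\langle u,v\rangle=\operatorname{Re}(u^*v)$. A bar denotes an average over coordinates, as in $\overline{xu}=\frac1n\sum_ix_iu_i$. The letter $g$ denotes a standard quaternion normal variable, with density $\varphi(h)=(2/\pi)^2e^{-2|h|^2}$, or a vector of independent such variables.

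For Hermitian $B$ and a real subspace $E$, let $B|_E$ be the real symmetric operator of the form $u^*Bu$ on $E$. We write $\det_+$ for the determinant on positive semidefinite operators, extended by zero. "W.h.p." means with probability tending to one as $n\to\infty$.

**Synchronization Problem.** For an unknown $q\in\mathbb U^n$, we observe the Hermitian matrix with unit diagonal and entries
$$C_{ij}=q_iq_j^*+\sigma g_{ij}\quad(i<j),\qquad \sigma=\sqrt n/\lambda,\tag{1}$$
where the $g_{ij}$ are independent. With $Y=C/(\sigma\sqrt n)$, the MLE solves
$$\max_{x\in\mathbb U^n}\ f(x):=x^*Yx.\tag{Q-QP}$$
The relaxation (Q-SDP) of [1] maximizes $\operatorname{Re}\operatorname{tr}(YB)$ over $B\succeq0$ with unit diagonal. Since $f(xz)=f(x)$ for $z\in\mathbb U$, we use $\operatorname{dist}(x,y)=\min_{z\in\mathbb U}\|x-yz\|$.

**The Threshold.** For $\mu\ge0$ and $h=\mu+g$, define
$$m(\mu)=\mathbb E\operatorname{sgn}h,\qquad b(\mu)=\tfrac34\mathbb E|h|^{-1},\qquad \Phi(\mu)=2\mathbb E|h|-\mu^2/\lambda,$$
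$$A(\mu)=\tfrac34\mathbb E|h|^{-2}=\frac{3(1-e^{-2\mu^2})}{4\mu^2}.$$
The last equality follows from Newton's theorem in $\mathbb R^4$. The convex radial function $\zeta\mapsto\mathbb E|\zeta+g|$ has radial derivative $m$ and Laplacian $4b$. Hence $m(\mu)/\mu=4\int_0^1t^3b(t\mu)\,dt$. As $b$ is strictly decreasing, so is $m(\mu)/\mu$, and $0\le m'(\mu)<m(\mu)/\mu$ for $\mu>0$.

Thus $\Phi$ has a unique maximizer $\mu_*\ge0$, which satisfies $\mu_*=\lambda m(\mu_*)$. Put $b_*=b(\mu_*)$ and $\Phi_*=\Phi(\mu_*)$. Define
$$A(\mu_c)=1,\qquad\lambda_c=\mu_c/m(\mu_c).$$
Numerically, $\mu_c\approx0.6611$ and $\lambda_c\approx1.2157$. The conditions $\lambda>\lambda_c$, $\mu_*>\mu_c$ and $A(\mu_*)<1$ are equivalent.

## 3. ALGORITHM

### 3.1. Local Coordinates

Let $T=\{\theta\in\mathbb I^n:\bar\theta=0\}$ and $P=I-\mathbf 1\mathbf 1^*/n$. For $x\in\mathbb U^n$ and $X=\operatorname{Diag}(x)$, define $d\in\mathbb R^n$, $\gamma\in T$ and $S$ by
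$$X^*Yx=d+\gamma,\qquad D=\operatorname{Diag}(d),\qquad S=D-X^*YX.$$
Then $S\mathbf 1=-\gamma$, and
$$f(x)-f(Xy)=y^*Sy\qquad(y\in\mathbb U^n).\tag{2}$$
When $\|Y\|=\mathcal O(1)$, both $\|S\|$ and $\|\gamma\|$ are $\mathcal O(\sqrt n)$. For $\theta\in\mathbb I^n$ with $\|\theta\|\le1$, the entrywise exponential gives
$$f(Xe^\theta)=f(x)+2\langle\gamma,\theta\rangle-\theta^*S\theta+\mathcal O(\sqrt n\|\theta\|^3).\tag{3}$$
So $x$ is *second-order critical* when $\gamma=0$ and $S|_{\mathbb I^n}\succeq0$. Set $\alpha=n^{-5}$. We call $x$ *nearly critical* when $\|\gamma\|\le\alpha^4$ and $S|_T\succeq-\alpha$.

### 3.2. The Two-Stage Algorithm

The first stage is approximate message passing [16, 17]. The second uses gradient and eigenvector steps, as in [18].

**Algorithm 1.** *Input:* $Y$, $\lambda$ and an integer $t_0$.

1. Compute a leading eigenvector $u^0$ of $Y$ with $\|u^0\|^2=n$. Set $h^1=\lambda u^0$ and $\mu_1=\sqrt{\lambda^2-1}$.
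2. For $t=1,\dots,t_0$, set $u^t=\operatorname{sgn}h^t$, $h^{t+1}=Yu^t-b(\mu_t)u^{t-1}$ and $\mu_{t+1}=\lambda m(\mu_t)$.
3. Start from $x=u^{t_0}$. Repeatedly replace $x$ by the best of the points $Xe^\theta$ with $\theta\in\{\gamma/n,\ \pm\alpha v/n\}$, where $v$ is a unit eigenvector for the smallest eigenvalue of $S|_T$.

## 4. THEORETICAL ANALYSIS

### 4.1. Global Optimality and Recovery Accuracy

**Theorem 4.1.** *Fix $\lambda>\lambda_c$ in model (1). The following hold w.h.p.*

*(i) A maximizer $\hat x$ of (Q-QP) satisfies $f(\hat x)-f(y)\ge\frac12n^{-1/2}\operatorname{dist}(y,\hat x)^2$ for all $y\in\mathbb U^n$.*

*(ii) Every second-order critical point $x$ with $|q^*x|\ge\mu_cn/\lambda$ is a global maximizer. If $\lambda\ge11/2$, every second-order critical point is a global maximizer.*

*(iii) Let $t_0$ be a sufficiently large constant depending on $\lambda$. For every $\epsilon\in(0,1/2)$, Algorithm 1 reaches $\operatorname{dist}(x,\hat x)\le\epsilon$ in $n^{\mathcal O(1)}\log(1/\epsilon)$ iterations.*

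**Theorem 4.2.** *For fixed $\lambda>\lambda_c$, in probability,*
$$f(\hat x)/n\to\Phi_*,\qquad\operatorname{dist}(\hat x,q)^2/n\to2(1-\mu_*/\lambda).$$
*For fixed $0<\lambda<\lambda_c$, there is $c>0$ such that $\max f\le n(\Phi_*-c)$ w.h.p.*

### 4.2. Tightness of Relaxations

**Theorem 4.3.** *For fixed $\lambda>\lambda_c$, w.h.p. (Q-SDP) has no optimal solution of rank one.*

In the *planted sparse vector problem*, we observe $a_1,\dots,a_n\in\mathbb R^k$. Under the null hypothesis they are independent standard Gaussian vectors. Under the alternative, a uniform unit vector $\beta$ is drawn, and each component $\langle a_i,\beta\rangle$ is replaced by $(\langle a_i,\beta\rangle+\chi_i)/\sqrt2$. The independent variables $\chi_i$ equal $\pm\rho^{-1/2}$ with probability $\rho/2$ each and vanish otherwise. The *advantage* of a test is the difference between its two acceptance probabilities.

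It is conjectured that polynomial-time tests have vanishing advantage when $k\rho\ge n^{1/2+\epsilon}$. Mao and Wein [19] support this with a lower bound for low-degree polynomials, even without the Gaussian part of the hidden component. Below, $k\rho\asymp n^{0.8}$, and computation is in real arithmetic.

**Theorem 4.4.** *Fix $\lambda>\lambda_c$ and $q=\mathbf 1$. Suppose that a polynomial-time algorithm returns a number $\mathrm{UB}(Y)\ge\max f$ for every Hermitian $Y$, and that in model (1)*
$$\limsup_n\ \mathbb P\big(\mathrm{UB}(Y)\le\max f+1\big)>0.$$
*Then the planted sparse vector problem with $k=\lfloor n^{0.9}\rfloor$ and $\rho=k/(16\Phi_*^2n)$ has a randomized polynomial-time test whose advantage does not tend to zero.*

## 5. PROOFS

Constants $c,C>0$ may depend on $\lambda$. We assume $\lambda>\lambda_c$ in Sections 5.2–5.6.

Conjugating by $\operatorname{Diag}(q)$, we take $q=\mathbf 1$. We also add independent $N(0,1/(2n))$ variables to the diagonal of $Y$. This shifts the objectives by a constant of order one and changes $Y$ by $o(1)$ in norm, which does not affect Section 5.2. Now $Y=\frac\lambda n\mathbf 1\mathbf 1^*+W$, where $W$ is a Gaussian symplectic ensemble (GSE) matrix, with density proportional to $e^{-n\|W\|_F^2}$.

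### 5.1. Gaussian Tools

For unit vectors $u,v$,
$$\operatorname{Var}\langle u,Wv\rangle=\tfrac1{4n}\big(1+\operatorname{Re}((u^*v)^2)\big).\tag{4}$$
If $\|u\|^2=\|v\|^2=n$ and $Q=u^*v/n$, then $\mathbb E(u^*Wu-v^*Wv)^2=n(1-|Q|^2)\le\|u-v\|^2$. The Sudakov–Fernique inequality [20] says that, among Gaussian processes with equal means, larger increments give a larger expected supremum. On any subset of this sphere, and for any bounded deterministic $F$, it gives
$$\mathbb E\sup_u\{u^*Wu+F(u)\}\le\mathbb E\sup_u\{2\langle g,u\rangle+F(u)\}.\tag{5}$$
By Gaussian concentration, the supremum on the left exceeds its mean by $nt$ with probability at most $e^{-nt^2}$. In particular, $\|W\|\le2+o(1)$ w.h.p.

Let $G(\zeta)=\max_{x\in\mathbb U^n}\{x^*Wx/n+2\langle\zeta,\bar x\rangle\}$. This function is $2$-Lipschitz, and $\mathbb EG(\zeta)\le2\mathbb E|\zeta+g|$ by (5). Hence, w.h.p. and uniformly in $x$,
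$$f(x)/n\le G(\lambda\bar x)-\lambda|\bar x|^2\le\Phi(\lambda|\bar x|)+o(1).\tag{6}$$

**Lemma 5.1.** *Let $h=\mu+g$ and $x=\operatorname{sgn}h$.*

*(a) The variable $\langle x,g\rangle$ has mean $b(\mu)$. If $A(\mu)\le1$, its variance is at most $15/32$.*

*(b) For $z\in\mathbb Q$ with $|z|\le1$ and an independent $g'$, let $K(z)=\mathbb E[x^*\operatorname{sgn}(\mu+gz+\sqrt{1-|z|^2}\,g')]$. Then $K(1)=1$ and $K$ is $A(\mu)$-Lipschitz. For real $t\uparrow1$, $K'(t)\to A(\mu)$.*

*Proof.* (a) With $r=|h|$, integration by parts gives $\mathbb E[\langle x,g\rangle\psi]=\frac14\mathbb E[3\psi/r+\partial_r\psi]$. Taking $\psi=1$, $1/r$ and $\langle x,g\rangle$ gives mean $b$ and variance $\frac14+\frac A2-b^2$. Now use $b^2\ge9/(16(1+\mu^2))$, together with $A\le1$ if $\mu\le1$ and $A\le3/(4\mu^2)$ otherwise.

(b) Let $J$ be the Jacobian of $\operatorname{sgn}$, and let $h'$ be the second argument of $\operatorname{sgn}$ in $K$. For $\omega\in\mathbb U$, Gaussian interpolation gives the derivative of $\langle\omega,K\rangle$ in direction $\dot z$ as
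$$\tfrac14\sum_{e\in\{1,\mathbf i,\mathbf j,\mathbf k\}}\mathbb E\big\langle (J(h)e)\omega,\ J(h')(e\dot z)\big\rangle.$$
Since $\frac14\mathbb E\|J(h)\|_F^2=A$, the claims follow from Cauchy–Schwarz and continuity in $L^2$. ∎

Part (a) implies $\mathbb E|\mu+g|=\mu m+b$. Therefore $\Phi_*=\mu_*^2/\lambda+2b_*=\mathbb E|\mu_*+g|+b_*$.

### 5.2. The First Stage

**Lemma 5.2.** *For every $\epsilon>0$ and all large fixed $t_0$, w.h.p. $f(u^{t_0})\ge n(\Phi_*-\epsilon)$.*

*Proof.* We use Bolthausen's conditioning [16] and the auxiliary iteration of [21]. Consider
$$u^t=F_t(h^t),\qquad h^{t+1}=Yu^t-b_tu^{t-1},$$
started from $u^{-1}=0$ and $h^0=\mu_0\mathbf 1+g^0$. Here $\mu_0=\sqrt{\lambda^2-1}$, and $g^0$ is independent of $W$. Take $F_t(h)=h/\lambda$ for $t<t_1$ and $F_t=\operatorname{sgn}$ afterwards.

Put $U_t=F_t(\mu_t+G_t)$, $\mu_{t+1}=\lambda\mathbb EU_t$ and $b_t=\frac14\mathbb E\operatorname{div}F_t(\mu_t+G_t)$. The $G_t$ are standard quaternion normals whose four coordinates are i.i.d. Gaussian sequences, with correlations $c_{0,t+1}=0$ and $c_{s+1,t+1}=\mathbb EU_s^*U_t$. These numbers are real by invariance under $h\mapsto z^*hz$, and $c_{t,t}=1$. Inductively, $G_t$ has a nonzero component independent of its predecessors, so the Gram matrix of the $U_t$ is nonsingular.

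We claim that, in Euclidean norm and in probability,
$$Wu^t=g^{t+1}+b_tu^{t-1}+o(\sqrt n),$$
where the rows $(g_i^t)_t$ are independent copies of $(G_t)_t$. Suppose this holds at earlier times. Write $u^t=\sum_{s<t}u^sa_s+w$, with $w$ orthogonal to the earlier iterates. Given the history, the compression of $W$ to their orthogonal complement is a fresh GSE. So the claim holds modulo their span, with $g^{t+1}$ the limiting form of $\sum_{s<t}g^{s+1}a_s+\|w\|n^{-1/2}g'$. For $s<t$, Gaussian integration by parts shows that both $(Wu^s)^*u^t/n$ and $(u^s)^*(g^{t+1}+b_tu^{t-1})/n$ tend to $b_tc_{s+1,t}+b_sc_{s,t+1}$. The component in the span is therefore $o(\sqrt n)$. Errors of this size pass through $\operatorname{sgn}$, which is bounded and is Lipschitz outside any neighborhood of zero.

Write $c_t=c_{t,t+1}$. In the linear phase, $1-c_{t+1}=(1-c_t)/\lambda^2$. For large $t_1$, the last linear iterate is thus an approximate eigenvector with eigenvalue $\lambda+1/\lambda>2$. By interlacing, all eigenvalues of $Y$ except the largest are at most $2+o(1)$. Up to a right factor in $\mathbb U$, the next $t_0$ iterates are therefore within $\epsilon'\sqrt n$ of those of Algorithm 1, where $\epsilon'\to0$ as $t_1\to\infty$.

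In the second phase, $\mu_t\to\mu_*$ and $c_{t+1}=K(c_t)+o(1)$, uniformly in $t_1$, with $K$ taken at $\mu_*$. Lemma 5.1(b) gives $c_t\to1$. Finally, $f(u^t)/n\to\lambda m(\mu_t)^2+2b_tc_t$, and this tends to $\Phi_*$. ∎

### 5.3. Counting Critical Points

The *record* of $x$ is $(x,d,Z)$, where $Z=PSP$. Replacing $x$ by $xz$ turns it into $(xz,d,z^*Zz)$. The sets $\mathcal B$ of records below are Borel and invariant under this action.

For fixed $x$, the matrix $X^*WX$ is a GSE. Its product with $\mathbf 1$ is independent of its compression by $P$, and has density proportional to $\exp(-2\|w\|^2+n\bar w^2)$ on $\mathbb R^n\oplus T$. Given $(d,\gamma)$, the matrix $Z$ is thus distributed as $PMP$, where
$$u^*Mu=u^*Du-\lambda n|\overline{xu}|^2-u^*Wu\tag{7}$$
with a fresh $W$. The density of $(d,\gamma)$ at $\gamma=0$ is an absolute constant times
$$p(x,d)=e^{n(\bar d-\lambda|\bar x|^2)^2}\prod_i\varphi(d_ix_i-\lambda\bar x).$$
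For any real $b$, put $r_i=d_i-b$ and $h_i=r_ix_i$. Expanding the squares gives
$$p(x,d)\,e^{2nb^2}=e^{n\Delta^2}\prod_i\varphi(h_i-\lambda\bar x),\qquad\Delta=\overline{\langle x,h-\lambda\bar x\rangle}-b.\tag{8}$$
With surface measure on $\mathbb U^n$, define
$$\mathcal I(\mathcal B)=n^{-3/2}\int_{\mathbb U^n}\int_{\|d\|\le(\lambda+4)\sqrt n}p(x,d)\,\mathbb E\big[{\det}_+(M|_T)\,1_{\mathcal B}(x,d,PMP)\big]\,\mathrm dd\,\mathrm dx.$$
Let $\mathcal B^+$ be the open $n^{-2}$-neighborhood of $\mathcal B$, in the maximum norm for $x,d$ and the operator norm for $Z$.

**Lemma 5.3.** *(a) The probability that some critical point with $S|_T\succ0$ has its record in $\mathcal B$ is at most $C\mathcal I(\mathcal B)+o(1)$.*

*(b) The probability that some nearly critical point has its record in $\mathcal B$ is at most $C\mathcal I(\mathcal B^+)+o(1)$.*

*Proof.* Work on the event $\|Y\|\le\lambda+3$. The Kac–Rice formula [22, Ch. 6] expresses the expected number of marked nondegenerate zeros of a Gaussian field as the integral of its density at zero times the conditional expectation of the marked absolute Jacobian. Apply it to the gradient on $\mathbb U^n/\mathbb U$. Each orbit has volume $2\pi^2n^{3/2}$, which gives (a).

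For (b), let $\Lambda$ be the $N(0,\alpha^6I)$ density on $T$. Put
$$N=n^{-3/2}\int\Lambda(\gamma)\,{\det}_+(S|_T+3\alpha)\,\mathrm dx,$$
integrating over points whose records are within $\alpha$ of $\mathcal B$.

Suppose $x$ is nearly critical with record in $\mathcal B$, and let $H=S|_T$. Consider $Xe^\theta$ with $\theta=(H+2\alpha)^{-1}w$ and $\|w\|\le n\alpha^3$, so that $\|\theta\|\le n\alpha^2$. The record moves by $o(\alpha)$. Hence the determinant in $N$ is at least $\det(H+2\alpha)$. The new value of $\gamma$ is $-H\theta+\mathcal O(n^{5/2}\alpha^4)$, and $\|H\theta\|\le\|w\|$. Hence the kernel is at least $\Lambda(w)/2$. On this set, $(\theta,z)\mapsto Xe^\theta z$ is injective, with Jacobian $(1+o(1))n^{3/2}$. Changing variables to $w$ gives $N\ge c$.

For $\|d+\gamma\|\le(\lambda+3)\sqrt n$, the density of $(d,\gamma)$ is at most $Ce^{C\sqrt n\|\gamma\|}p(x,d+3\alpha\mathbf 1)$. Integrating over $\gamma$ and shifting $d$ bounds the expectation of $N$ on our event by $C\mathcal I(\mathcal B^+)$. Markov's inequality finishes the proof. ∎

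### 5.4. The Limiting Law of a Local Maximizer

Let $\mathcal G$ be the set of records with $\lambda|\bar x|\ge\mu_c-1/n$. Let $\nu_*$ be the law of $(\operatorname{sgn}h,|h|+b_*)$ for $h=\mu_*+g$. A record is *$\delta$-close* if, after rotating so that $\bar x>0$, the empirical law of $(x_i,d_i)$ is within Wasserstein-1 distance $\delta$ of $\nu_*$.

**Lemma 5.4.** *For every $\delta>0$, the records in $\mathcal G$ that are not $\delta$-close have $\mathcal I$-mass $o(1)$.*

*Proof.* The laws on $\mathbb U\times\mathbb R$ with $\mathbb Ed^2\le(\lambda+4)^2$ form a compact set in this metric. By compactness and rotation, it suffices to take $\nu\ne\nu_*$ with $\mu:=\lambda\mathbb E_\nu x\ge\mu_c$ and find a neighborhood of exponentially small mass.

*Step 1: the determinant.* Let the empirical laws tend to $\nu$. On $\mathbb I^n$, (4) gives $\mathbb E[WBW]=\frac{\operatorname{tr}B}{4n}I+\mathcal O(\|B\|/n)$ for symmetric $B$. Integration by parts in the resolvent identity therefore gives Pastur's equation [23] for the limiting spectral law $\varrho$ of $M|_T$:
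$$\Omega(z):=z+\tfrac34\int\frac{\varrho(\mathrm d\ell)}{\ell-z}=z+\tfrac34\,\mathbb E_\nu\frac1{d-\Omega(z)}.$$
The finite-rank changes do not affect $\varrho$. Traces of fixed Lipschitz functions of $M|_T$ are sub-Gaussian with bounded variance parameter. If $\varrho$ charges $(-\infty,0)$, then $\mathbb P(M|_T\succeq0)\le e^{-cn^2}$, and we are done by Cauchy–Schwarz.

Otherwise $\Omega$ is analytic on $(-\infty,0)$, with $\Omega'\ge1$. Let $b=\Omega(0^-)$. Inverting $\Omega$ shows that the Stieltjes transform of $d$ extends analytically, with real values, to $(-\infty,b)$. So $r:=d-b\ge0$. Differentiation gives $\frac34\mathbb E_\nu(d-\Omega)^{-2}=1-1/\Omega'$. By monotone convergence,
$$b=\tfrac34\mathbb E_\nu r^{-1},\qquad\tfrac34\mathbb E_\nu r^{-2}\le1.\tag{9}$$
For $z<0$ we have $\int\log(\ell-z)\,\mathrm d\varrho=\mathbb E_\nu\log(d-\Omega)+\frac23(\Omega-z)^2$, since the derivatives and the behavior at $-\infty$ agree. Using concentration and then letting $z\uparrow0$, we get
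$$\limsup\tfrac1n\log\mathbb E\,{\det}_+(M|_T)\le3\mathbb E_\nu\log r+2b^2.$$

Put $h=rx$, so that $\mathrm dh=r^3\,\mathrm dr\,\mathrm dx$. By (8) and Sanov's theorem, the exponential rate of the mass of shrinking neighborhoods of $\nu$ is at most $\Delta^2-\mathrm{KL}$. Here $\mathrm{KL}$ is the relative entropy of the law of $h$ with respect to that of $\mu+g$, and
$$\Delta=\mathbb E_\nu\phi,\qquad\phi(h)=\langle x,h-\mu\rangle-\tfrac3{4r}.$$

*Step 2: the rate is negative.* Let $\mathbb E$ now refer to $h=\mu+g$, and put $\tau=|\Delta|/2$. We use $\mathrm{KL}\ge\mathbb E_\nu\psi-\log\mathbb Ee^\psi$ and the identity
$$\varphi(rx-\mu)e^{\pm4\tau\langle x,rx-\mu\rangle}=e^{2\tau^2}\varphi((r\mp\tau)x-\mu).$$

Suppose $\Delta<0$. Since $y-y^2/2\le\log(1+y)$ for $y\ge0$,
$$\mathbb Ee^{-4\tau\phi-3\tau^2/(2r^2)}\le e^{2\tau^2}\iint_{r>0}\varphi((r+\tau)x-\mu)(r+\tau)^3\,\mathrm dr\,\mathrm dx<e^{2\tau^2}.$$
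With (9), this gives $\mathrm{KL}>4\tau|\Delta|-4\tau^2=\Delta^2$.

Suppose $\Delta>0$. Split the radial integral at $r=\tau$ and use $2\pi^2\max\varphi=8$. This gives
$$e^{-2\tau^2}\mathbb Ee^{4\tau\phi}\le2e^{-3}\tau^4+\mathbb EF(\tau/r),\qquad F(y)=(1+y)^3e^{-3y/(1+y)}.$$
The series $F(y)=e^{-3}\sum_{l\ge0}\frac{3^l}{l!}(1+y)^{3-l}$ shows that $F''(y)-6e^{-3}y$ is convex and decreasing. Also $F(0)=1$, $F'(0)=0$, $F''(0)=3$ and $F''(1)=\frac92e^{-3/2}<3$. Hence $F(y)\le1+\frac32y^2+e^{-3}(y-1)_+^3$. The density of $r$ is at most $8r^3$, so $\mathbb E(\tau/r-1)_+^3\le2\tau^4$. As $A(\mu)\le1$,
$$e^{-2\tau^2}\mathbb Ee^{4\tau\phi}\le1+2A(\mu)\tau^2+4e^{-3}\tau^4<e^{2\tau^2}.$$
Again $\mathrm{KL}>\Delta^2$.

Finally, if $\Delta=\mathrm{KL}=0$, then $h\sim\mu+g$ and $\mu=\lambda m(\mu)$. This forces $\nu=\nu_*$. ∎

### 5.5. Reduction to a Planted Model

For $j\in\mathbb Z$, put $\mu=|\mu_*+j/\sqrt n|$. The *planted law* $\mathbb P_j$ of a record is defined by independent variables $h_i=\mu+g_i$ and
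$$x_i=\operatorname{sgn}h_i,\qquad d_i=|h_i|+b(\mu),\qquad Z=PMP,$$
with an independent $W$ in (7).

**Proposition 5.5.** *Uniformly over $\mathcal B\subset\mathcal G$,*
$$\mathcal I(\mathcal B)\le o(1)+C\sum_{j\in\mathbb Z}e^{-cj^2}\,\mathbb P_j(\mathcal B)^c.$$

We control the small fields one scale at a time. Set $\varepsilon=(1-A(\mu_*))/3$ and $c_0=\varepsilon^2/16$. A *scale* is a negative integer power of two. Fix a small scale $\eta_0$, and let $\eta_n$ be the largest scale below $n^{-2/5}$. For a scale $\eta\in[\eta_n,\eta_0]$, call $(r,b)\in\mathbb R^n\times[0,1]$ *$\eta$-regular* if, at every scale $t\in[\eta,\eta_0]$,
$$\#\{i:r_i<t\}\le nt^{5/2},\qquad\tfrac34\overline{(r\vee t)^{-1}}\le b+c_0t,\qquad\tfrac34\overline{(r\vee t)^{-2}}\le1-\varepsilon.\tag{10}$$
With $\kappa=\varepsilon t/2$, the last two conditions imply
$$\tfrac34\overline{((r\vee t)-\kappa)^{-1}}\le b+c_0t+\kappa\frac{1-\varepsilon}{1-\varepsilon/2}\le b+\kappa-3c_0t.\tag{11}$$
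Note that $\eta_n$-regularity forces $\min_ir_i\ge\eta_n$.

**Lemma 5.6.** *If $(r,b)$ is $\eta$-regular and $d=r+b\mathbf 1$ has norm $\mathcal O(\sqrt n)$, then*
$$\big(\mathbb E\,{\det}_+(M|_T)^2\big)^{1/2}\le C(\eta_0)\,e^{2nb^2}\prod_i(r_i\vee\eta)^3.$$

*Proof.* On $\mathbb I^n$, let $H_s^t=\operatorname{Diag}(r\vee t)+sb-\sqrt s\,W$ for $s\in[0,1]$. Apply (5) and complete the square. By (11),
$$\mathbb E\lambda_{\min}(H_s^t)\ge\kappa+sb-\tfrac34s\,\overline{((r\vee t)-\kappa)^{-1}}\ge3c_0t.$$
So, for each $s$, outside an event of probability $e^{-n^c}$,
$$H_s^t\succeq2c_0t\quad\text{at all scales }t\in[\eta,\eta_0].\tag{12}$$
Write $H_s=H_s^\eta$. It differs from $H_s^t$ by rank at most $3nt^{5/2}$, so it has at most that many eigenvalues below $2c_0t$. Summing over scales gives $\operatorname{tr}H_s^{-2}\le Cn$ on (12).

Let $\psi$ equal $\log$ above $c_0\eta$, continued below by its tangent line. All traces used below have polynomially bounded second moments, so the complement of (12) contributes $o(1)$ to their expectations. Let $(\ell_j,e_j)$ be the eigenpairs of $H_s$. We have $\sum_k|e_j^*e_k|^2\le4$. Integration by parts and (4) give
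$$\begin{aligned}\frac{\mathrm d}{\mathrm ds}\mathbb E\operatorname{tr}\psi(H_s)&\le\mathbb E\,1_{(12)}\Big[b\sum_j\frac1{\ell_j}-\frac1{8n}\sum_{j,k}\frac{1-|e_j^*e_k|^2}{\ell_j\ell_k}\Big]+o(1)\\&\le\max_y\Big(by-\frac{y^2}{8n}\Big)+C=2nb^2+C.\end{aligned}$$

Next, let $L=\operatorname{tr}\psi(H_1|_T)$. Let the three columns of $U$ be an orthonormal basis of the constant vectors in $\mathbb I^n$. On (12),
$$\det(H_1|_T)=\det H_1\cdot\det(U^\top H_1^{-1}U)\le\det H_1\cdot e^{\operatorname{tr}U^\top H_1^{-1}U}.$$
Conjugation by diagonal signs preserves both (12) and the law of $H_1$. Thus $\operatorname{tr}U^\top H_1^{-1}U$ has the same expectation on (12) as $\frac1n\operatorname{tr}H_1^{-1}\le C$. Hence
$$\mathbb EL\le3\sum_i\log(r_i\vee\eta)+2nb^2+C.$$

The function $L$ is concave in the standard Gaussian coordinates of $W$. By interlacing, $\mathbb E|\nabla L|^2\le\frac2n\mathbb E\operatorname{tr}\psi'(H_1)^2\le C$. The inequality of Bobkov and Götze [24] states that $\mathbb Ee^{QF}\le e^{\mathbb EF}$ for a standard Gaussian vector, where $QF(w)=\inf_v\{F(v)+|w-v|^2/2\}$. Concavity gives $2L\le Q(2L+2|\nabla L|^2)$. Therefore $\mathbb Ee^{2L}\le Ce^{2\mathbb EL}$. Finally, $M|_T\preceq H_1|_T$, so $\det_+(M|_T)\le e^L$. ∎

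*Proof of Proposition 5.5.* Choose $\eta_0$ small and then $\delta$ small. The constants in the exponents below do not depend on these choices. By Lemma 5.4, we may restrict to $\delta$-close records.

Split them into shells $\mu\le\lambda|\bar x|<\mu+n^{-1/2}$, where $\mu=\mu_*+j/\sqrt n$. In each shell, put $b=b(\mu)$ and $r=d-b\mathbf 1$. Closeness implies $\eta_0$-regularity. It also makes the third condition in (10) a consequence of the first, because the finer scales add at most $\sum_{t\le\eta_0}3t^{1/2}$ to its left side.

By invariance, we may restrict each shell to the event $\mathcal E=\{|\lambda\bar x-\mu|\le2n^{-1/2}\}$ at the cost of a factor $Cn^{3/2}$. This cancels the prefactor in $\mathcal I$. Let $\mathcal B'$ be a set of $\delta$-close, $\eta$-regular records. By Cauchy–Schwarz, Lemma 5.6 and (8), its integrand on $\mathcal E$ is at most
$$C\,\Xi\ \mathbb P_W(\mathcal B')^{1/2}\prod_i\varphi(h_i-\mu)(r_i\vee\eta)^3,$$
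where $h_i=r_ix_i$ and
$$\Xi=e^{n\Delta_0^2+8\sqrt n(|\Delta_0|+|\bar h-\mu|)},\qquad\Delta_0=\overline{\langle x,h-\mu\rangle}-b.$$

The measure $\varphi(rx-\mu)(r\vee\eta)^3\,\mathrm dr\,\mathrm dx$ on $\mathbb R\times\mathbb U$ is the polar law of $\mu+g$, plus a measure with density at most $C\eta^3e^{-r^2}$. Normalizing its $n$-fold product costs $e^{Cn\eta^3}$. Call the resulting law, together with an independent $W$, $\mathbb P_{j,\eta}$.

Under this law, $\Delta_0$, $\bar h-\mu$ and $\bar x-m(\mu)$ are averages of i.i.d. uniformly sub-Gaussian variables with means $\mathcal O(\eta^3)$. Lemma 5.1(a) and Bernstein's inequality give
$$\mathbb P_{j,\eta}(|\Delta_0-\mathbb E\Delta_0|\ge t)\le2e^{-1.05nt^2}\qquad(0\le t\le c).$$
Close records have $|\Delta_0|\le C\delta$. On them, the $L^{1.02}$ norm of $\Xi$ is therefore at most $Ce^{Cn\eta^3}$. Since $\lambda m'(\mu_*)<1$, Hoeffding's inequality gives $\mathbb P_{j,\eta}(\mathcal E)\le Ce^{-cj^2+Cn\eta^3}$. Hölder's inequality now yields
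$$\mathcal I(\mathcal B')\le Ce^{Cn\eta^3}\sum_je^{-cj^2}\,\mathbb P_{j,\eta}(\mathcal B'_j)^c,\tag{13}$$
where $\mathcal B'_j$ is the part of $\mathcal B'$ in shell $j$.

Apply this to the records that are $\eta$-regular but not $\eta/2$-regular, for $\eta>\eta_n$. We have $\mathbb P_{j,\eta}(r_i<\eta/2)\le C\eta^3$. So the first condition in (10) fails with probability at most
$$(C\eta^{1/2})^{\lfloor n(\eta/2)^{5/2}\rfloor+1}\le\eta^{1/4}e^{-cn\eta^{5/2}}.$$
The variable $\frac34(r_i\vee\frac\eta2)^{-1}$ has mean at most $b+C\eta^2$, bounded variance, and size at most $2/\eta$. By Bernstein's inequality, the second condition fails with probability at most $e^{-cn\eta^2}$.

For small $\eta_0$, both bounds absorb the factor $e^{Cn\eta^3}$ in (13). Summed over scales, the mass of these records is at most $C\sum_\eta(\eta^ce^{-cn\eta^{5/2}}+e^{-cn\eta^2})=o(1)$.

The remaining records are $\eta_n$-regular. On them $\mathbb P_{j,\eta_n}\le\mathbb P_j$, and $n\eta_n^3\to0$. One more application of (13) proves the proposition. ∎

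### 5.6. Quadratic Growth in the Planted Model

Define
$$\Gamma(Z)=\inf\{u^*Zu/\|u\|^2:\ u=Py\ne0,\ y\in\mathbb U^n\}.$$

**Proposition 5.7.** *For each fixed $j$, w.h.p. under $\mathbb P_j$ we have $\Gamma(Z)\ge2n^{-1/2}$.*

*Proof.* Put $r_i=|h_i|$. The tail bounds just used show that $(r,b)$ is $\eta_n$-regular w.h.p. We condition on $h$. Rotate $y$ on the right so that $\bar y=a\in[0,1)$. Then $u=y-a\mathbf 1$ has norm $s\sqrt n$, where $s=\sqrt{1-a^2}$. Let $\eta_1\le\eta_0$ be a small fixed scale.

*Step 1: the signal term.* For a scale $\eta\in[\eta_n,\eta_1]$, let $\kappa=\varepsilon\eta/2$, $\tilde r=(r\vee\eta)-\kappa$ and $R=\operatorname{Diag}(\tilde r)$. We claim that w.h.p., for all such $\eta$,
$$\lambda n|\overline{x\theta}|^2\le(1-c)\,\theta^*R\theta\qquad(\theta\in T).\tag{14}$$
For $\xi\in\mathbb U$ and $\omega\in\mathbb I$, the constraint $\bar\theta=0$ and Cauchy–Schwarz give
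$$\langle\xi,\overline{x\theta}\rangle^2\le\overline{|\operatorname{Im}(x^*\xi)-\omega|^2/\tilde r}\ \cdot\ \overline{\tilde r|\theta|^2}.$$
Uniformly for $|\omega|\le1$, the first factor is at most $\mathcal O(\eta)+o(1)$ plus
$$m'(\mu_*)(\operatorname{Re}\xi)^2+\lambda^{-1}|\operatorname{Im}\xi|^2-2\,\mathbb E[\operatorname{Re}x/r]\,\langle\omega,\xi\rangle+|\omega|^2\,\mathbb Er^{-1}.$$
The first two terms are the Hessian of $\mathbb E|\zeta+g|$ at $\mu_*$. We have $m'(\mu_*)<1/\lambda$ and $\mathbb E[\operatorname{Re}x/r]>0$. Taking $\omega$ to be a small positive multiple of $\operatorname{Im}\xi$ proves (14).

*Step 2: nearby points.* Consider $(\eta/2)^{9/8}<s\le\eta^{9/8}$, dropping the lower bound when $\eta=\eta_n$. Put $w=u/s$ and $\theta=\operatorname{Im}w\in T$. The unit constraints give
$$\operatorname{Re}w_i=\frac s{2a}(1-|w_i|^2),\qquad\overline{|\operatorname{Re}w|}\le2s,\qquad|w_i|\le2/s.$$
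Apply (5) to $-w^*Mw$, and make three replacements.

- Replacing $r$ by $r\vee\eta$ costs at most $4n\eta^{7/2}/s^2=\mathcal O(n\eta^{5/4})$, and nothing when $\eta=\eta_n$.
- Replacing $w$ by $\theta$ in the signal term costs $\mathcal O(ns)$.
- Replacing $w$ by $\theta$ in $\langle g,w\rangle$ costs $\mathcal O(n\eta^{17/16})$ in expectation. To see this, use the $\ell^1$ bound where $|g_i|\le\eta^{-1/16}$ and Cauchy–Schwarz elsewhere.

Consequently,
$$\mathbb E\sup(-w^*Mw)\le\mathbb E\sup_{\theta\in T}\big\{2\langle g,\theta\rangle-\theta^*R\theta+\lambda n|\overline{x\theta}|^2\big\}-(b+\kappa)n+\mathcal O(n\eta^{17/16}).$$
The expectation on the right is one quarter of the trace of the inverse of the quadratic form. By (14), this form is at least $c\eta$, and it differs from $R|_T$ by rank at most four. So the expectation is at most $\frac34\sum_i\tilde r_i^{-1}+C/\eta$. By (11), the whole right side is at most $-2c_0\eta n$ if $\eta_1$ is small. Concentration and a union bound over scales give $w^*Mw\ge c_0\eta_nn$ for all $s\le\eta_1^{9/8}$, w.h.p.

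*Step 3: distant points.* Now $a$ lies in a fixed compact subset of $[0,1)$. Write
$$\lambda|\overline{xu}|^2=\max_{|\xi|\le\lambda}\{2\langle\xi,\overline{xu}\rangle-|\xi|^2/\lambda\},$$
and fix $(a,\xi)$. Apply (5), add the zero term $2n\langle\omega,\bar y-a\rangle$ with $\omega\in\mathbb Q$, and maximize over each $y_i\in\mathbb U$ separately. By the law of large numbers, the resulting upper bound for $-u^*Mu/n$ tends to
$$\Psi(\omega)=2\mathbb E|h'+x\omega|-2a\operatorname{Re}\omega-\frac{2a\mu_*\operatorname{Re}\xi+|\xi|^2}\lambda-b_*s^2-(1+a^2)\mathbb E|h|.$$
Here $h=\mu_*+g$, $x=\operatorname{sgn}h$, $h'=\zeta+ag+sg'$ and $\zeta=a\mu_*+\xi$.

Using $\mathbb E|h|=\mu_*^2/\lambda+b_*$, we find $\Psi(0)=\Phi(|\zeta|)-\Phi_*$. This is negative unless $\zeta=\mu_*z^*$ for some $z\in\mathbb U$. In that case, $\nabla\Psi(0)=2(K(az)-az)z^*$. This gradient is nonzero, because the contraction $K$ fixes only $1$.

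So $\Psi(\omega)<0$ for some $\omega$ in every case. The same bound holds on a neighborhood of $(a,\xi)$, up to an error that vanishes with its radius. A finite cover and concentration give $u^*Mu\ge cn$ for all distant points, w.h.p. ∎

### 5.7. Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Let $\mathcal B=\{\lambda|\bar x|\ge\mu_c,\ \Gamma(Z)<n^{-1/2}\}$. Propositions 5.5 and 5.7 give $\mathcal I(\mathcal B^+)\to0$. Apply Lemma 5.3(b) and (2). W.h.p., every nearly critical $x$ with $\lambda|\bar x|\ge\mu_c$ satisfies
$$f(x)-f(Xy)\ge n^{-1/2}\|Py\|^2-2\|\gamma\|\,\|Py\|\qquad(y\in\mathbb U^n).\tag{15}$$
Moreover, $\|Py\|^2\ge\frac12\operatorname{dist}(Xy,x)^2$.

By (6), for small $\epsilon>0$, all points with $f(x)\ge n(\Phi_*-\epsilon)$ have $\lambda|\bar x|\ge\mu_c$. By Lemma 5.2, this set contains $u^{t_0}$, and hence also $\hat x$. Taking $\gamma=0$ in (15) proves (i) and the first part of (ii).

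At any second-order critical point, sum the inequalities $\theta^*S\theta\ge0$ over the four vectors $\theta_i=\operatorname{Im}(x_i^*\xi)$ with $\xi\in\{1,\mathbf i,\mathbf j,\mathbf k\}$. The map $\xi\mapsto\overline{x\theta}$ has trace $3$ on $\mathbb R^4$, so its squared Frobenius norm is at least $9/4$. Hence
$$3f(x)\ge\tfrac94\lambda n-3n\|W\|,$$
which gives $\lambda^2|\bar x|^2\ge\frac34\lambda^2-4\lambda-o(1)$. For $\lambda\ge11/2$, this exceeds $\mu_c^2$. Part (ii) follows.

For (iii), expansion (3) shows that the gradient step gains at least $\|\gamma\|^2/n$. If $S|_T\not\succeq-\alpha$, an eigenvector step gains at least $\alpha^3/(2n^2)$. The iterates therefore remain in the superlevel set above. At a point that is not nearly critical, the gain is at least $n^{-41}$. At a nearly critical point, (15) gives $f(\hat x)-f(x)\le\sqrt n\|\gamma\|^2$. In both cases the optimality gap, which is $\mathcal O(n)$, is multiplied by at most $1-n^{-43}$. Now use (i). ∎

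*Proof of Theorem 4.2.* For $\lambda>\lambda_c$, Lemma 5.2 and (6) give $f(\hat x)/n\to\Phi_*$ and $\lambda|\bar{\hat x}|\to\mu_*$.

For $\lambda<\lambda_c$, we use a one-step form of Guerra's bound [25]. Let $(\xi_l)$ be a Poisson process with intensity $e^{-\vartheta u}\,\mathrm du$, where $\vartheta>0$. For i.i.d. marks $V_l$,
$$\mathbb E\max_l(\xi_l+V_l)=\mathbb E\max_l\xi_l+\vartheta^{-1}\log\mathbb Ee^{\vartheta V_1}.$$
Fix $t\in(0,1)$ and independent standard real normals $N_l$. Compare the processes
$$x^*Wx+\sqrt{n(1-t^2)/2}\,N_l\qquad\text{and}\qquad2\langle\sqrt t\,g+\sqrt{1-t}\,g^l,x\rangle.$$
With $Q=x^*x'/n$, the squared increments of the second exceed those of the first by $n|Q-1|^2$ for equal labels, and by $n|Q-t|^2$ for distinct labels. Add $\xi_l+2n\langle\mu_*,\bar x\rangle$ to both. Sudakov–Fernique gives
$$\begin{aligned}\mathbb EG(\mu_*)&\le\vartheta^{-1}\mathbb E_g\log\mathbb E_{g'}e^{2\vartheta|\mu_*+\sqrt tg+\sqrt{1-t}g'|}-\tfrac\vartheta4(1-t^2)\\&=2\mathbb E|\mu_*+g|+\frac\vartheta2\int_t^1(K(u)-u)\,\mathrm du+\mathcal O(\vartheta^2).\end{aligned}$$
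The second line uses that the mean conditional variance of the norm equals $\frac14\int_t^1K$, by Gaussian interpolation.

Since $A(\mu_*)>1$, Lemma 5.1(b) makes the integral negative for $t$ near $1$. Take $\vartheta$ small. As $\mathbb EG$ is radial, $\limsup\mathbb EG(\zeta)-|\zeta|^2/\lambda<\Phi_*$ when $|\zeta|=\mu_*$. For all other $\zeta$, the same follows from (5). Compactness, concentration and the first inequality in (6) finish the proof. ∎

### 5.8. Proofs of Theorems 4.3 and 4.4

Fix $j$, and draw $(x,d)$ as under $\mathbb P_j$. Let $V$ consist of the $k=\lfloor n^{0.9}\rfloor$ indices with smallest $|h_i|$. For $i\notin V$, use $a_i/(2\sqrt n)$ as the real part of the row $(W_{il})_{l\in V}$. Draw the rest of the Hermitian matrix $W$ independently as in the GSE. Set $Y=X(D-PMP)X^*$. Then $x$ is critical with $S=PMP$, and under the null its record has law $\mathbb P_j$. Under the null, we also draw an independent uniform $\beta$ for the analysis.

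*Flipping weak entries is almost free.* Let $w^0_l=\operatorname{sign}(\beta_l)-1$ on $V$, extended by zero. Then $\|w^0\|^2=(2+o(1))k$. Since $\max_V|h_l|=o(1)$,
$$(w^0)^*(D-W)w^0=(b_*+o(1))\|w^0\|^2.$$
Let $H$ be $D-W$ restricted to imaginary vectors supported outside $V$. By (12), $H\succeq0$ w.h.p. Let $F$ be $\operatorname{Im}(Ww^0)$ restricted to the complement of $V$. Given $H$, the samples and the hidden variables, $F$ has independent $N(0,\|w^0\|^2/(4n))$ coordinates. Put $\theta=(H+t)^{-1}F$ for fixed $t>0$. With $\Omega$ as in Section 5.4 for $\nu_*$,
$$2\langle F,\theta\rangle-\langle\theta,H\theta\rangle\ge\langle F,\theta\rangle=(\Omega(-t)+t+o(1))\|w^0\|^2.$$
The number $b'=\Omega(0^-)$ satisfies $b'\le b_*$, since $d\ge b'$ almost surely. By (9) and convexity, $b'\ge b_*-A(\mu_*)(b_*-b')$. Thus $b'=b_*$.

Let $w^1$ be a real vector supported outside $V$, of norm $\mathcal O(\sqrt k)$, and determined by $h$, the samples and the hidden variables. The terms $(w^1)^*Ww^1$ and $\langle w^1,W\theta\rangle$ are conditionally centered Gaussians of size $o(k)$. For any $\epsilon>0$, a small $t$ therefore ensures that $u=w^0+\theta+w^1$ satisfies, w.h.p.,
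$$u^*Mu\le\epsilon k+(w^1)^*Dw^1-2\langle w^1,Ww^0\rangle.\tag{16}$$
Also $\|M\|=\mathcal O(\sqrt{\log n})$ and $\|\theta\|_\infty=\mathcal O(\sqrt{k\log n/n})$. For both choices of $w^1$ below, $\|u-Pu\|=\mathcal O(k/\sqrt n)$. So projecting by $P$ changes (16) by $o(k)$.

*Proof of Theorem 4.3.* Under the null, take $w^1_i=\operatorname{Re}(Ww^0)_i/d_i$ for $i\notin V$. The last two terms in (16) sum to at most $-ck$. Hence $\mathbb P_j(Z\succeq0)\to0$ for every $j$.

By Theorem 4.1 and its proof, w.h.p. $\hat x$ has $S|_T\succ0$ and its record lies in $\mathcal G$. Lemma 5.3(a) and Proposition 5.5 then give $S\not\succeq0$ at $\hat x$, w.h.p. If $\hat x\hat x^*$ solved (Q-SDP), strong duality would give a real diagonal $D'$ with $D'-Y\succeq0$ and $(D'-Y)\hat x=0$. This forces $D'=D$ and $S\succeq0$, a contradiction. ∎

*Proof of Theorem 4.4.* A change of diagonal shifts $f$ by a known constant, so we may assume that it shifts $\mathrm{UB}$ equally. The test builds $(x,Y)$ as above and accepts if $\mathrm{UB}(Y)\le f(x)+1$. This is an invariant event of the record. By the hypothesis, Lemma 5.3(a) and Proposition 5.5, there is a fixed $j$ for which the acceptance probability under the null does not tend to zero. The test uses this $j$.

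Under the alternative, let $J=\{i\notin V:\chi_i<0\}$ and $w^1=-2\cdot1_J$. Then $|J|=(\frac12+o(1))\rho n$ and $\langle\beta,w^0\rangle=(1+o(1))\sqrt{2k/\pi}$. It follows that
$$(w^1)^*Dw^1=(4\Phi_*+o(1))|J|,\qquad2\langle w^1,Ww^0\rangle=\Big(\frac{8\Phi_*}{\sqrt\pi}+o(1)\Big)|J|.$$
Since $8/\sqrt\pi>4$, inequality (16) gives $u^*Mu\le-ck$.

Define $y\in\mathbb U^n$ by $y_l=\operatorname{sign}(\beta_l)$ on $V$, $y_i=-1$ on $J$, and $y_i=e^{\theta_i}$ elsewhere. Then $\|y-\mathbf 1-u\|=\mathcal O(\|\theta\|_\infty\sqrt k)$. By (2), w.h.p. $f(Xy)\ge f(x)+ck/2$. As $\mathrm{UB}$ is always a valid upper bound, the test accepts with probability $o(1)$. ∎

## 6. CONCLUSION

In the fully observed Gaussian model, the quaternion MLE is computable in polynomial time, with high probability, for every fixed positive ratio $\sigma/\sqrt n<0.8225\ldots$. In this range the SDR is not tight, and under the planted sparse vector conjecture neither is any other polynomial-time relaxation.

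We have not optimized the exponent in the running time. For $\lambda_c<\lambda<11/2$, we have not excluded poorly correlated local maximizers, although Algorithm 1 avoids them. Below $\lambda_c$ we prove only that the value formula fails. Whether computing the MLE becomes hard exactly at $\lambda_c$ remains open.

## 7. REFERENCES

[1] X. Chen, J. Zhao, C. Cui, and A. M.-C. So, "Tightness of semidefinite relaxation for quaternion-based rotation synchronization problems."

[2] A. S. Bandeira, N. Boumal, and A. Singer, "Tightness of the maximum likelihood semidefinite relaxation for angular synchronization," *Math. Program.*, 2017.

[3] Y. Zhong and N. Boumal, "Near-optimal bounds for phase synchronization," *SIAM J. Optim.*, 2018.

[4] S. Ling, "Improved performance guarantees for orthogonal group synchronization via generalized power method," *SIAM J. Optim.*, 2022.

[5] A. D. McRae and N. Boumal, "Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs," arXiv:2307.02941.

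[6] S. Ling, "Improved global landscape guarantees for low-rank factorization in synchronization," arXiv:2601.20292.

[7] A. Javanmard, A. Montanari, and F. Ricci-Tersenghi, "Phase transitions in semidefinite relaxations," *PNAS*, 2016.

[8] A. J. Bray and M. A. Moore, "Metastable states, internal field distributions and magnetic excitations in spin glasses," *J. Phys. C*, 1981.

[9] A. Sharma, J. Yeo, and M. A. Moore, "The metastable minima of the Heisenberg spin glass in a random magnetic field," arXiv:1607.04724.

[10] S. Franz, F. Nicoletti, G. Parisi, and F. Ricci-Tersenghi, "Delocalization transition in low energy excitation modes of vector spin glasses," arXiv:2108.11306.

[11] J. R. L. de Almeida and D. J. Thouless, "Stability of the Sherrington–Kirkpatrick solution of a spin glass model," *J. Phys. A*, 1978.

[12] M. Celentano, Z. Fan, and S. Mei, "Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization," *Ann. Statist.*, 2023.

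[13] M. Celentano, "Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy," arXiv:2208.09550.

[14] B. Huang, "Capacity threshold for the Ising perceptron," *FOCS*, 2024.

[15] A. S. Bandeira, D. Kunisky, and A. S. Wein, "Computational hardness of certifying bounds on constrained PCA problems," *ITCS*, 2020.

[16] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, 2014.

[17] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Message-passing algorithms for synchronization problems over compact groups," *Comm. Pure Appl. Math.*, 2018.

[18] N. Boumal, P.-A. Absil, and C. Cartis, "Global rates of convergence for nonconvex optimization on manifolds," *IMA J. Numer. Anal.*, 2019.

[19] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081.

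[20] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, 2007.

[21] M. Mondelli and R. Venkataramanan, "Approximate message passing with spectral initialization for generalized linear models," *AISTATS*, 2021.

[22] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[23] L. A. Pastur, "On the spectrum of random matrices," *Theoret. Math. Phys.*, 1972.

[24] S. G. Bobkov and F. Götze, "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities," *J. Funct. Anal.*, 1999.

[25] F. Guerra, "Broken replica symmetry bounds in the mean field spin glass model," *Comm. Math. Phys.*, 2003.
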